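# The price of not knowing the gradient part: a uniformly optimal level method and lower bounds for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variational inequalities on a Euclidean convex set of diameter $D$ whose operator is the sum of a gradient and a monotone remainder, when only the sum can be evaluated. The gradient is $L$-Lipschitz and comes from a convex function. The remainder has an arbitrary concave modulus of continuity, or is merely bounded. If the remainder alone requires $N$ oracle calls for accuracy $\epsilon$, separate access to the two parts gives the complexity $N+\sqrt{LD^2/\epsilon}$. We prove that, for deterministic methods in high dimension, the complexity with access to the sum is

$$\Theta\big(N+\sqrt{N\,LD^2/\epsilon}\,\big).$$

A new level method attains this bound without any smoothness information, and it remains optimal when a nonsmooth convex term is added. We also consider $\mu$-strongly convex-concave saddle point problems with smoothness $L$ in each block and coupling constant $K$, where $\mu\ll K\le L$. Their deterministic high-dimensional complexity is $\Theta(\sqrt{LK}\,\mu^{-1}\log(1/\epsilon))$, so the smaller lower bound known from quadratic problems is in general unattainable.

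**Keywords:** variational inequalities, complexity, bundle-level methods, optimal methods, saddle point problems

## 1 Introduction

Let $X\subset\mathbb R^n$ be a convex compact set of Euclidean diameter at most $D$, and let $F:X\to\mathbb R^n$ be monotone. An *$\epsilon$-solution* of the associated variational inequality (VI) is a point $x\in X$ with

$$\operatorname{gap}(x):=\sup_{u\in X}\langle F(u),x-u\rangle\le\epsilon. \tag{1}$$

The operator is available through an oracle that returns $F(x)$ at a requested point.

For convex minimization, Lan [10] showed that a method need not know the structure of its problem. His accelerated bundle-level methods minimize a function with a smooth part and a nonsmooth part in $\mathcal O(\sqrt{LD^2/\epsilon}+M^2D^2/\epsilon^2)$ calls. They are told neither the constants $L,M$ nor how the function splits, and each part costs only what it would cost alone. That paper closes by proposing VIs as a next target.

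The corresponding class of VIs, denoted $\mathcal C(L,M,\omega)$, consists of the operators

$$F=g+H,\qquad g(x)\in\partial f(x),\quad f\text{ convex},\quad H\text{ monotone}, \tag{2}$$

such that, for all $x,y\in X$,

$$\|g(x)-g(y)\|\le L\|x-y\|+M,\qquad \|H(x)-H(y)\|\le\omega(\|x-y\|). \tag{3}$$

Here $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing. We allow $\omega(0)>0$, so $H$ may be discontinuous. Put

$$r_\epsilon:=\max\{r\in(0,D]:r\omega(r)\le\epsilon\},\qquad N:=D^2/r_\epsilon^2\ge1. \tag{4}$$

For $\omega(s)=Ks^\nu$ with $\nu\in[0,1]$, this is the familiar complexity $N=\max\{1,(KD^{1+\nu}/\epsilon)^{2/(1+\nu)}\}$ of Hölder continuous VIs.

If $g$ and $H$ have *separate* oracles, the costs again add. The complexity is then of order

$$S:=N+\sqrt{\frac{LD^2}{\epsilon}}+\frac{M^2D^2}{\epsilon^2}. \tag{5}$$

For Lipschitz operators this is due to Chen, Lan and Ouyang [5], and strongly monotone versions appear in [8, 11]. These methods rely on the decomposition. Universal extragradient methods [4, 16] use only $F$, but their guarantee for the smooth part is $LD^2/\epsilon$. Azizian et al. [1] obtain acceleration from assumptions on the spectrum of the Jacobian, with local guarantees for differentiable operators.

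This leaves three questions: i) how much acceleration is possible when only $F$ is observed? ii) can it be had without knowing $L$, $M$ or $\omega$? iii) does the answer improve for saddle point problems, where the method at least knows which variables are minimized and which are maximized?

Firstly, we present the locally accelerated level (LAL) method. Given only $X$ and $\epsilon$, it finds and certifies an $\epsilon$-solution in $\mathcal O(\Psi)$ calls, where

$$\Psi:=N+\sqrt{N\,\frac{LD^2}{\epsilon}}+\frac{M^2D^2}{\epsilon^2}. \tag{6}$$

For $H=0$ this is the rate of [10], obtained without function values.

Secondly, we prove that every deterministic method needs $\Omega(\Psi)$ calls on a Euclidean ball of high dimension, for all $L$, $M$ and $\omega$. Thus the constants can be unknown at no cost, whereas an unknown decomposition multiplies the cost of the smooth part by $\sqrt N$. For a bounded remainder, $\omega\equiv K$, the optimal error after $t$ calls is of order

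$$\frac{LD^2}{t^2}+\frac{(LK^2D^4)^{1/3}}{t^{2/3}}+\frac{(M+K)D}{\sqrt t}. \tag{7}$$

The middle term occurs neither in convex minimization nor with separate oracles. When $M=0$, it dominates for $(LD/K)^{1/2}\ll t\ll(LD/K)^2$.

Thirdly, we show that the product term persists for smooth strongly convex-concave problems. For equal constants in the two blocks, this closes the gap between the lower bounds of [7, 18] and the upper bound of Wang and Li [17], in favor of the upper bound.

Section 2 reviews the tools we use. Sections 3 and 4 present the LAL method and the lower bound, and Section 5 treats strongly monotone and saddle point problems. The proofs are collected in Section 6, and Section 7 concludes. All constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

## 2 Review of level and extragradient methods

Given points $y_t\in X$ and convex weights $w_t$, define a *cut* and its associated point by

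$$\ell(u):=\sum_tw_t\langle F(y_t),y_t-u\rangle,\qquad \bar y:=\sum_tw_ty_t. \tag{8}$$

Monotonicity gives $\langle F(u),\bar y-u\rangle\le\ell(u)$ for all $u\in X$. Following the level method for VIs of Lemaréchal, Nemirovskii and Nesterov [12], we attach to a bundle of cuts $(\ell_i,\bar y_i)$ the level set

$$\Lambda:=\{u\in X:\ell_i(u)\ge\epsilon\ \text{ for all } i\}.$$

If $\Lambda$ is empty, the minimax theorem provides convex weights $\lambda_i$ with

$$\max_{u\in X}\sum_i\lambda_i\ell_i(u)<\epsilon. \tag{9}$$

Then $\bar x=\sum_i\lambda_i\bar y_i$ is an $\epsilon$-solution, and (9) is an accuracy certificate in the sense of [14].

Our second tool is the basic inequality of the extragradient method [13]. We write $\Pi_Q$ for the projection onto $Q$.

**Lemma 1.** *Let $Q$ be closed and convex, and let $x=\Pi_Q(\zeta-a)$ and $\zeta^+=\Pi_Q(\zeta-b)$. If $\|b-a\|\le\frac12\|x-\zeta\|+e_1+e_2$ with $e_1,e_2\ge0$, then for all $u\in Q$,*

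$$\langle b,x-u\rangle\le\tfrac12\|\zeta-u\|^2-\tfrac12\|\zeta^+-u\|^2+e_1^2+e_2\|x-\zeta^+\|.$$

*Proof.* The optimality conditions of the two projections give

$$2\langle b,\zeta^+-u\rangle\le\|\zeta-u\|^2-\|\zeta^+-u\|^2-\|\zeta^+-\zeta\|^2,$$

$$2\langle a,x-\zeta^+\rangle\le\|\zeta^+-\zeta\|^2-\|x-\zeta^+\|^2-\|x-\zeta\|^2.$$

Add these, and add $2\langle b-a,x-\zeta^+\rangle$ to both sides. Then use $(\frac12A+e_1)B\le\frac12A^2+\frac12B^2+e_1^2$ with $A=\|x-\zeta\|$ and $B=\|x-\zeta^+\|$. ∎

For comparison we record the additive bound for a general modulus. The method is essentially that of [5].

**Proposition 2.** *With separate oracles for $g$ and $H$, and with known $L,M,\omega$, an $\epsilon$-solution for $F\in\mathcal C(L,M,\omega)$ can be found in $\mathcal O(S)$ calls.*

## 3 The locally accelerated level method

Our upper bound needs less than (2)–(3). Besides monotonicity of $F$, we assume only the following.

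**Condition (A).** For each $c\in X$ there is a convex function $f_c$ on $X$, with subgradients $g_c$, such that for all $x,y\in X$,

$$\|g_c(x)-g_c(y)\|\le L\|x-y\|+M,\qquad\|F(x)-g_c(x)\|\le\omega(\|x-c\|).$$

Every $F\in\mathcal C(L,M,\omega)$ satisfies (A), with $g_c=g+H(c)$.

On a ball of radius about $r_\epsilon$, such an operator is a sufficiently accurate subgradient. We may therefore run an accelerated method there and produce a cut that removes the whole ball from the level set. The recursion below has the form used in [9]. The tolerance of accelerated methods to gradient errors on bounded sets was observed in [6], and ball subproblems are used in [3].

**Procedure $\mathcal P(c,r,k,\sigma)$.** Let $Q=\{x\in X:\|x-c\|\le r\}$ and $y_0=\zeta_0=c$. For $t=1,\dots,2k$, set $\alpha_t=2/(t+1)$ and

$$\begin{aligned}
z_t&=(1-\alpha_t)y_{t-1}+\alpha_t\zeta_{t-1},& x_t&=\Pi_Q\big(\zeta_{t-1}-\sigma tF(z_t)\big),\\
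y_t&=(1-\alpha_t)y_{t-1}+\alpha_tx_t,& \zeta_t&=\Pi_Q\big(\zeta_{t-1}-\sigma tF(y_t)\big).
\end{aligned} \tag{10}$$

Return the cut (8) formed from $y_{k+1},\dots,y_{2k}$, with weights proportional to $t$. The procedure makes $4k$ oracle calls.

**Lemma 3.** *If (A) holds and $4\sigma L\le1$, the returned cut satisfies*

$$\ell(u)\le\frac{7r^2}{3\sigma k^2}+5\sigma kM^2+18\,r\omega(r)\qquad\text{for all }u\in Q.$$

The right values of $r$ and $k$ are unknown. We tie them together by $r^2=D^2k/T$, where $T$ is a guess of the total work. The cost of removing a ball is then proportional to $r^2$, while the squared movements of the prox-center sum to at most $D^2$. This is what allows a search over $k$ without a logarithmic loss.

**The locally accelerated level (LAL) method.**

*Input:* $X$, its diameter bound $D$, and $\epsilon>0$.

*Initialization:* choose $c\in X$, and set $\Lambda=X$ and $T=k=1$.

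1. Set $r=D\sqrt{k/T}$ and $\sigma=7D^2/(\epsilon kT)$. Obtain a cut $\ell$ from $\mathcal P(c,r,k,\sigma)$, and replace $\Lambda$ by $\{u\in\Lambda:\ell(u)\ge\epsilon\}$.
2. If $\Lambda=\emptyset$, stop and return the point $\bar x$ given by (9).
3. If $\operatorname{dist}(c,\Lambda)>r$, set $c\leftarrow\Pi_\Lambda(c)$ and $k\leftarrow1$, and go to step 1.
4. If $k<T$, set $k\leftarrow2k$. Otherwise set $T\leftarrow2T$ and $k\leftarrow1$. Go to step 1.

**Theorem 4.** *Let $F$ be monotone and satisfy (A). Then the LAL method returns an $\epsilon$-solution after at most $64\,T_*=\mathcal O(\Psi)$ oracle calls, where*

$$T_*:=\max\Big\{3600N,\ 450\sqrt{NLD^2/\epsilon},\ 105M^2D^2/\epsilon^2\Big\}.$$

Two remarks are in order. First, the method does not depend on $(L,M,\omega)$, so the bound holds for the most favorable triple for which (A) is valid. Second, the certificate (9) relies on monotonicity alone. Condition (A) determines only how soon the method stops.

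## 4 The lower complexity bound

A deterministic method chooses each query, and its output, as an arbitrary function of the previous answers. It need not stay in their span.

**Theorem 5.** *There are absolute constants $c_0,C>0$ with the following property. Let $L,M\ge0$, $\epsilon,D>0$ and $\omega$ be given, and let $X$ be a Euclidean ball of diameter $D$ in dimension $n\ge C\Psi$. Any deterministic method that returns an $\epsilon$-solution for every $F\in\mathcal C(L,M,\omega)$ makes at least $c_0\Psi-1$ calls to $F$ in the worst case. This holds even if the method knows $L$, $M$ and $\omega$.*

*With separate oracles for $g$ and $H$, the same statement holds with the bound $c_0S-1$.*

Hence the LAL method is optimal on all the classes $\mathcal C(L,M,\omega)$ at once. Since $\Psi\le2S^{3/2}$, hiding the decomposition raises the complexity at most to the power $3/2$. That power is reached when $M=0$ and $N$ is of order $\sqrt{LD^2/\epsilon}$.

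The hard operator reveals one new coordinate per call. It has about $N$ principal coordinates, and consecutive ones are joined by quadratic chains of length about $\sqrt{Lr_\epsilon^2/\epsilon}$. Inserting such chains is an idea from the nonconvex lower bounds of Carmon et al. [2].

Proposition 2 shows that $g$ and $H$ cannot both reveal coordinates this slowly. In our construction each of them reveals the next principal coordinate at once, and the two contributions cancel exactly in the sum. The main task is to arrange this with $f$ convex and $H$ monotone and bounded.

## 5 Strongly monotone and saddle point problems

In this section $X$ is closed and convex, and may be unbounded. We assume that $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ with $\mu>0$, and that $x^*\in X$ satisfies $\langle F(x^*),x-x^*\rangle\ge0$ on $X$.

**Corollary 6.** *Let (A) hold with $M=0$ and $\omega(s)=Ks$. Suppose that $\mu$, a point $x_0\in X$ and a bound $R\ge\|x_0-x^*\|$ are given. For $\epsilon\in(0,\frac12]$, restarting the LAL method yields a point within distance $\epsilon R$ of $x^*$ in*

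$$\mathcal O\left(\Big(1+\frac K\mu+\sqrt{\frac L\mu}+\frac{\sqrt{LK}}{\mu}\Big)\log\frac1\epsilon\right) \tag{11}$$

*calls, without knowledge of $L$ or $K$.*

Now consider $\min_x\max_y\Phi(x,y)$ on $\mathbb R^n\times\mathbb R^n$. Let $\mathcal S(\mu,L,K)$ be the class of differentiable $\Phi$ such that:

- $\Phi(\cdot,y)$ and $-\Phi(x,\cdot)$ are $\mu$-strongly convex with $L$-Lipschitz gradients;
- $\nabla_x\Phi(x,\cdot)$ and $\nabla_y\Phi(\cdot,y)$ are $K$-Lipschitz.

The operator $F=(\nabla_x\Phi,-\nabla_y\Phi)$ is $\mu$-strongly monotone. It satisfies (A) with $M=0$, $\omega(s)=Ks$ and $f_c(x,y)=\Phi(x,c_y)-\Phi(c_x,y)$. So (11) applies.

For $K\le L$, Wang and Li [17] obtained (11) on this class with additional logarithmic factors. The lower bounds of [7, 18] are of order $(\sqrt{L/\mu}+K/\mu)\log(1/\epsilon)$, and [17] nearly attains them for quadratic $\Phi$. The next theorem shows that general problems are harder than quadratic ones.

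**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $C\mu\le K\le L$, let $R>0$ and an integer $T\ge1$ be given, and let $n$ be sufficiently large in terms of $\mu,L,K,T$. For every deterministic method making at most $T$ calls to $\nabla\Phi$, there is $\Phi\in\mathcal S(\mu,L,K)$ whose saddle point $z^*$ has norm $R$ and for which the output $\hat z$ satisfies*

$$\|\hat z-z^*\|\ge\frac R2\exp\Big(-\frac{C\mu T}{\sqrt{LK}}\Big).$$

*Moreover, $\Phi(x,y)=f(x)-f(y)+\Gamma(x,y)$, where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\Gamma$ is convex-concave with $K$-Lipschitz gradient.*

In this range of parameters, reducing the distance bound by a factor $\epsilon\le\frac14$ therefore takes $\Theta(\sqrt{LK}\,\mu^{-1}\log(1/\epsilon))$ calls. By the last assertion, the same instances can be solved at the additive rate [8] once $f$ and $\Gamma$ are supplied separately.

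## 6 Convergence analysis and proofs of the lower bounds

### 6.1 Convergence analysis for the LAL method

Throughout this subsection $A_t=t(t+1)/2$. By (10),

$$t(y_t-x_t)=A_{t-1}(y_{t-1}-y_t). \tag{12}$$

**Proof of Lemma 3.** Put $\delta=\omega(r)$, $\Delta_t=f_c(y_t)-\min_Qf_c$ and $V_t(u)=\|\zeta_t-u\|^2/(2\sigma)$. All iterates lie in $Q$, where $\|F-g_c\|\le\delta$.

We have $y_t-z_t=\alpha_t(x_t-\zeta_{t-1})$ and $\sigma t\alpha_tL\le\frac12$. So Lemma 1 applies with $e_1=\sigma tM$ and $e_2=2\sigma t\delta$, and gives

$$t\langle F(y_t),x_t-u\rangle\le V_{t-1}(u)-V_t(u)+\sigma t^2M^2+4t\delta r.$$

By (12) and convexity of $f_c$,

$$t\langle F(y_t),y_t-x_t\rangle\le A_{t-1}\langle g_c(y_t),y_{t-1}-y_t\rangle+2t\delta r\le A_{t-1}(\Delta_{t-1}-\Delta_t)+2t\delta r.$$

Let $e=2\sigma kM^2+6\delta r$. Adding the two bounds, we get for $t\le2k$

$$t\langle F(y_t),y_t-u\rangle\le A_{t-1}(\Delta_{t-1}-\Delta_t)+V_{t-1}(u)-V_t(u)+te. \tag{13}$$

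First let $u$ minimize $f_c$ on $Q$. The left side of (13) is then at least $t(\Delta_t-2\delta r)$. Summation gives

$$A_t\Delta_t\le\frac{r^2}{2\sigma}+A_t(e+2\delta r).$$

Since $t/A_t=\alpha_t$ and $\sum_{t=k+1}^{2k}\alpha_t\le2$, it follows that

$$\sum_{t=k+1}^{2k}A_{t-1}(\Delta_{t-1}-\Delta_t)\le A_k\Delta_k+\sum_{t=k+1}^{2k}t\Delta_t\le\frac{3r^2}{2\sigma}+A_{2k}(e+2\delta r).$$

Now let $u\in Q$ be arbitrary. Sum (13) over $t=k+1,\dots,2k$, use $V_k(u)\le2r^2/\sigma$, and divide by $W=A_{2k}-A_k=k(3k+1)/2$. As $W\ge\frac32k^2$ and $A_{2k}\le\frac32W$, we obtain

$$\ell(u)\le\frac{7r^2}{3\sigma k^2}+\frac52e+3\delta r,$$

which is the claim. ∎

**Proof of Theorem 4.** Call the steps with a common value of $T$ a *phase*, and the steps between two resets of $k$ a *segment*. A segment whose last value is $k$ makes fewer than $8k$ calls.

We first bound the cost of a phase. Consider any finite number of consecutive moves $c\to c^+=\Pi_\Lambda(c)$, and let $u$ lie in the level set used in the last of them. The level sets are nested, so each move satisfies

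$$\|c^+-u\|^2+\|c^+-c\|^2\le\|c-u\|^2.$$

Hence the squared lengths of the moves sum to at most $D^2$. A segment that ends with a move at the value $k$ has $\|c^+-c\|^2>D^2k/T$. Within one phase, these values of $k$ therefore sum to at most $T$. Only the last segment of a phase can end without a move, and it has $k\le T$. So a phase makes at most $16T$ calls.

Now suppose $T\ge T_*$, and let $k$ be the largest power of two not exceeding $T/(3600N)$. For this $k$ we have $r\le r_\epsilon/60$, and hence $r\omega(r)\le\epsilon/60$. Since $k>T/(7200N)$,

$$4\sigma L=\frac{28LD^2}{\epsilon kT}\le\frac{201600\,NLD^2}{\epsilon T^2}\le1.$$

Lemma 3 then gives, for every center $c$ and all $u\in Q$,

$$\ell(u)\le\frac\epsilon3+\frac{35M^2D^2}{\epsilon T}+\frac{3\epsilon}{10}<\epsilon.$$

Thus a segment that reaches this $k$ removes $Q$ from $\Lambda$, and ends in step 2 or step 3. The value $T$ is not doubled again, so the method stops in this phase. Its final value of $T$ is less than $2T_*$, and summing over the phases gives at most $64T_*$ calls. ∎

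**Proof of Corollary 6.** Put $R_j=2^{-j}R$, and suppose $\|x_j-x^*\|\le R_j$. Run the method on $\{x\in X:\|x-x_j\|\le R_j\}$ with $D=2R_j$ and accuracy $\mu R_j^2/4$. Call the output $x_{j+1}$.

We have $\langle F(y),y-x^*\rangle\ge\mu\|y-x^*\|^2$ for all $y\in X$. So (9) at $u=x^*$ and Jensen's inequality give $\|x_{j+1}-x^*\|\le R_{j+1}$. In each run $N=\max\{1,16K/\mu\}$, and the quantity $LD^2/\epsilon$ of Theorem 4 equals $16L/\mu$. This yields (11). ∎

**Proof of Proposition 2.** Run $T$ steps of (10) with $Q=X$ and $\sigma=2D^2/(\epsilon T^2)$. Replace $F(z_t)$ by $g(z_t)+H(\zeta_{t-1})$, and $F(y_t)$ by $g(y_t)+H(x_t)$.

Concavity gives $\omega(s)\le\epsilon/r_\epsilon+\epsilon s/r_\epsilon^2$. If $4LD^2/(\epsilon T^2)+2N/T\le\frac12$, Lemma 1 applies with $e_1=\sigma t(M+\epsilon/r_\epsilon)$ and $e_2=0$. Hence

$$\sum_{t=1}^Tt\langle g(y_t)+H(x_t),x_t-u\rangle\le\frac{D^2}{2\sigma}+\sigma TA_T(M+\epsilon/r_\epsilon)^2.$$

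By (12) and convexity, the terms with $g$ sum to at least $A_T(f(y_T)-f(u))\ge A_T\langle g(u),y_T-u\rangle$. By monotonicity, the terms with $H$ sum to at least $A_T\langle H(u),y_T-u\rangle$. Therefore

$$\operatorname{gap}(y_T)\le\frac\epsilon2+\frac{2D^2(M+\epsilon/r_\epsilon)^2}{\epsilon T},$$

and it suffices to take for $T$ a large constant multiple of $S$. ∎

### 6.2 Chains and delays

A vector *has length at most $t$* if its coordinates after the $t$-th vanish. An element of $(\mathbb R^d)^b$, $b\in\{1,2\}$, has length at most $t$ if each of its $b$ blocks does. We use two properties of operators.

- An operator is a *zero-chain* if it maps vectors of length at most $t$ to vectors of length at most $t+1$, for all $t\ge0$.
- It is *non-advancing* if it maps them to vectors of length at most $\max\{t,1\}$.

The next lemma is the standard resisting oracle [2, 15].

**Lemma 8.** *Let $F$ be a zero-chain on $(\mathbb R^d)^b$, let $\mu\ge0$, and let $n\ge(b+1)d$. For $U\in\mathbb R^{n\times d}$ with orthonormal columns, acting on each block, put*

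$$F_U(x)=UF(U^\top x)+\mu(x-UU^\top x).$$

*For every deterministic method making at most $T<d$ calls, there is $U$ such that the output $\hat x$ on $F_U$ has $U^\top\hat x$ of length at most $T$.*

*Proof.* Pad the method to exactly $T$ calls, and regard its output as query $T+1$. On receiving query $i$, choose the column $u_i$ orthogonal to the earlier columns and to all blocks of the first $i$ queries. Choose the columns after $u_{T+1}$ orthogonal to the earlier columns and to all blocks of all queries. The dimension permits these choices.

The image of query $i$ under $U^\top$ has length at most $i-1$. So the answer to it depends only on $u_1,\dots,u_i$, and the construction is consistent. ∎

Fix integers $J\ge2$ and $k\ge1$, and let $d=(J-1)k+1$. Write $x\in\mathbb R^d$ as

$$x=(m_1,\ w_{1,1},\dots,w_{1,k-1},\ m_2,\ w_{2,1},\dots,w_{J-1,k-1},\ m_J).$$

We call $m=m(x)\in\mathbb R^J$ the *principal coordinates*. Operators on $\mathbb R^J$ are regarded as operators on $\mathbb R^d$ that read and write only these coordinates. Put $(Bm)_j=m_j-m_{j+1}$ for $j<J$, and

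$$E(x):=\frac{k^2}{2}\sum_{j=1}^{J-1}\sum_{i=0}^{k-1}(w_{j,i}-w_{j,i+1})^2,\qquad w_{j,0}:=\frac{m_j}{\sqrt k},\quad w_{j,k}:=\frac{m_{j+1}}{\sqrt k}. \tag{14}$$

Let $x^\flat$ be the point with all $m_j=1$ and all $w_{j,i}=1/\sqrt k$. Then $E(x^\flat)=0$ and $\|x^\flat\|^2\le2J$.

**Lemma 9.** *The gradient of $E$ is $4k^2$-Lipschitz, and $E(x)-\frac12\|Bm\|^2$ is nonnegative and convex. If $G$ is non-advancing on $\mathbb R^J$, then $G$ plus any multiple of $\nabla E$ is a zero-chain on $\mathbb R^d$. The last assertion also holds for two blocks.*

*Proof.* The map from $x$ to the path of the $w$'s is a contraction, and the Laplacian of a path has norm at most $4$. By Cauchy–Schwarz, the $j$-th inner sum in (14) is at least $(m_j-m_{j+1})^2/k^2$. So $E-\frac12\|Bm\|^2$ is a nonnegative quadratic form, and hence convex.

The Hessian of $E$ is tridiagonal. If $x$ has length at most $t$, then $G$ writes only on principal coordinates among the first $\max\{t,1\}$ coordinates of $x$. This proves the last assertions. ∎

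### 6.3 Proof of the lower bound for VIs

We construct the remainder on $\mathbb R^J$, $J\ge1$, from the running minimum, which is the discrete Skorokhod reflection map.

Let $h_R(v)$ equal $\frac12\|v\|^2$ for $\|v\|\le R$, and $R\|v\|-\frac12R^2$ otherwise. Its gradient is the projection onto the ball of radius $R$. Put $\theta(m)=h_1(m_-)$, where $m_-$ is the coordinatewise negative part. This is the Moreau envelope of the distance to the nonnegative orthant. So $\theta$ is convex and $1$-Lipschitz, with a $1$-Lipschitz gradient supported on the negative coordinates of $m$. Also $\theta(m)\ge\|m_-\|-\frac12$.

Define

$$z=m+\big(\|Bm\|+\theta(m)\big)\mathbf 1,\qquad v_0=1,\quad v_j=\min\{v_{j-1},z_j\},$$

$$\gamma_j=v_{j-1}-v_j,\qquad a=\sum_{j=1}^J\gamma_j=1-v_J.$$

Since $z_j\ge\|Bm\|-\frac12$ for all $j$, we have

$$\gamma\ge0,\qquad0\le a\le\tfrac32,\qquad\gamma=0\ \text{ if }\ \|Bm\|\ge\tfrac32. \tag{15}$$

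Let $P$ be the backward shift $Pe_j=e_{\max\{j-1,1\}}$, and set

$$G(m):=-P\gamma+\big(\tfrac32-a\big)\nabla\theta(m),\qquad H(m):=G(m)+2B^\top\nabla h_2(Bm). \tag{16}$$

**Lemma 10.**

a) *$G$ is non-advancing, and $H$ is a zero-chain on $\mathbb R^J$.*

b) *$\|H(m)-H(m')\|\le27\min\{1,\|m-m'\|\}$.*

c) *$H$ is monotone.*

d) *If $m_J=\frac12$, then $\langle H(m),m-\mathbf 1\rangle\ge\frac1{144}$.*

*Proof.* a) If $m$ has length at most $t$, then $z_j$ is constant for $j>t$. So $\gamma$ has length at most $t+1$, and $P\gamma$ has length at most $\max\{t,1\}$. The vector $\nabla\theta(m)$ has length at most $t$. Finally, $B^\top\nabla h_2(Bm)$ is a multiple of $B^\top Bm$.

For the other parts, let $\delta$ denote the value of a quantity at $m$ minus its value at $m'$. The vectors $\gamma$ and $z-v$ are nonnegative and orthogonal, so $\langle\delta\gamma,\delta z-\delta v\rangle\le0$. Since $\delta v_j=-\sum_{i\le j}\delta\gamma_i$,

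$$\langle\delta\gamma,\delta z\rangle\le\langle\delta\gamma,\delta v\rangle=-\tfrac12\|\delta\gamma\|^2-\tfrac12(\delta a)^2.$$

Substituting the definition of $z$ gives

$$-\langle\delta\gamma,\delta m\rangle-\delta a\,\delta\theta\ge\tfrac12\|\delta\gamma\|^2+\tfrac12(\delta a)^2-|\delta a|\,\|B\delta m\|. \tag{17}$$

b) We have $\|B\|\le2$ and $|\delta\theta|\le\|\delta m\|$. So (17) implies

$$\big(\|\delta\gamma\|^2+(\delta a)^2\big)^{1/2}\le2\sqrt{10}\,\|\delta m\|\le7\|\delta m\|.$$

As $\|P\|\le\sqrt2$, the Lipschitz constant of $H$ is at most $7\sqrt2+7+\frac32+8<27$. Also $\|H\|\le\frac32+\frac32+8=11$ by (15).

c) Let $\mathcal D=\delta\theta-\langle\nabla\theta(m'),\delta m\rangle\ge0$, and let $a'$ be the value of $a$ at $m'$. Convexity of $\theta$ and (15) give

$$\big\langle\delta\big[(\tfrac32-a)\nabla\theta\big],\delta m\big\rangle\ge-\delta a\,\delta\theta+(\tfrac32-a')\mathcal D.$$

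Moreover $\|\delta m-P^\top\delta m\|=\|B\delta m\|$. Together with (17), these facts yield

$$\begin{aligned}
\langle\delta G,\delta m\rangle&\ge\tfrac12\|\delta\gamma\|^2+\tfrac12(\delta a)^2-\big(\|\delta\gamma\|+|\delta a|\big)\|B\delta m\|+(\tfrac32-a')\mathcal D\\
&\ge\tfrac14(\delta a)^2-\tfrac32\|B\delta m\|^2+(\tfrac32-a')\mathcal D.
\end{aligned}$$

On the convex set $Z=\{m:\|Bm\|\le2\}$ we have $H=G+2B^\top B$. So for $m,m'\in Z$,

$$\langle\delta H,\delta m\rangle\ge\tfrac14(\delta a)^2+\tfrac12\|B\delta m\|^2+(\tfrac32-a')\mathcal D\ge0. \tag{18}$$

Where $\|Bm\|\ge2$, (15) shows that $H$ is the gradient of the convex function $\frac32\theta(m)+2h_2(Bm)$. Every line segment is a union of at most three closed subsegments, each lying in one of these two regions. The component of $H$ along the segment is nondecreasing on each of them, which proves c).

d) If $\|Bm\|>2$, then $\langle H(m),m-\mathbf 1\rangle\ge4\|Bm\|>8$. Otherwise apply (18) with $m'=\mathbf 1$, where $H$, $a$, $\theta$ and $\nabla\theta$ all vanish. This gives

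$$\langle H(m),m-\mathbf 1\rangle\ge\tfrac14a^2+\tfrac12\|Bm\|^2+\tfrac32\theta(m).$$

Since $a\ge1-z_J=\frac12-\|Bm\|-\theta(m)$, one of $a$, $\|Bm\|$ and $\theta(m)$ is at least $\frac16$. ∎

**Proof of Theorem 5.** Center $X$ at the origin. Let $T$ be the worst-case number of calls of a correct method, and put $\epsilon'=288\epsilon$.

We begin with a reduction. Suppose that $F$ is a zero-chain on $\mathbb R^d$, and that a point $x^\flat$ with $x^\flat_d=1$ and $\|x^\flat\|^2\le2J$ satisfies

$$\langle F(u),u-x^\flat\rangle\ge\tfrac1{144}\qquad\text{whenever }u_d=\tfrac12. \tag{19}$$

Put $\rho=D/\sqrt{8J}$ and

$$\tilde F(x)=\frac{\epsilon'}{\rho}\,UF(U^\top x/\rho).$$

If $T<d$, Lemma 8 gives $U$ for which the output has $(U^\top\hat x)_d=0$. The point $u=\frac12(\hat x+\rho Ux^\flat)$ lies in $X$, and by (19),

$$\operatorname{gap}(\hat x)\ge\langle\tilde F(u),\hat x-u\rangle=\langle\tilde F(u),u-\rho Ux^\flat\rangle\ge2\epsilon.$$

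Thus $T\ge d$, provided that $\tilde F\in\mathcal C(L,M,\omega)$ for all $U$ and $n\ge2d$. We apply this to four instances. Each has $d=\mathcal O(\Psi)$, so the condition on $n$ holds.

*Instance 1: the remainder alone.* Let $C_*=27\cdot288$ and $J=\lfloor N/(8C_*^2)\rfloor$, and suppose $J\ge1$. Take $F=H$, $d=J$ and $x^\flat=\mathbf 1$.

Since $N>1$, we have $r_\epsilon\omega(r_\epsilon)=\epsilon$. Also $\rho\ge C_*r_\epsilon$, so $\rho\,\omega(\rho)\ge27\epsilon'$. Concavity of $\omega$ gives

$$\frac{27\epsilon'}{\rho}\min\{1,s/\rho\}\le\omega(\rho)\min\{1,s/\rho\}\le\omega(s).$$

By Lemma 10, the scaled remainder is admissible and (19) holds. Hence $T\ge J$, which is also trivially true for $J=0$. So $N=\mathcal O(T+1)$.

*Instance 2: the product term.* Keep this $J$. Suppose that $J\ge2$ and $k:=\lfloor\rho\sqrt{L/(8\epsilon')}\rfloor\ge1$. In the coordinates of Section 6.2, define

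$$f(x):=2E(x)-2h_2(Bm).$$

Both $E-\frac12\|Bm\|^2$ and $\frac12\|Bm\|^2-h_2(Bm)$ are convex and nonnegative. So $f$ is convex and is minimized at $x^\flat$. Since $2E-f$ is convex too, $\nabla f$ is $8k^2$-Lipschitz. After scaling, this constant becomes $8k^2\epsilon'/\rho^2\le L$.

The terms with $h_2$ cancel in the sum:

$$F:=\nabla f+H=2\nabla E+G.$$

By Lemmas 9 and 10, $F$ is a zero-chain. Condition (19) follows from Lemma 10 d) and $\langle\nabla f(u),u-x^\flat\rangle\ge0$. Hence $T\ge(J-1)k+1$.

Using Instance 1 when $k=0$, we conclude that for every $J\ge2$,

$$\sqrt{NLD^2/\epsilon}=\mathcal O\big(J\rho\sqrt{L/\epsilon}\,\big)=\mathcal O\big(J(k+1)\big)=\mathcal O(T+1).$$

*Instance 3: the smooth part alone.* Take $J=2$ and $k=\lfloor\rho\sqrt{L/(5\epsilon')}\rfloor$, and suppose $k\ge1$. Let $F$ be the gradient of $E+\frac12(m_1-1)^2$. It is a $5k^2$-Lipschitz zero-chain. When $m_2=\frac12$, the left side of (19) is at least $(m_1-m_2)^2+(m_1-1)^2\ge\frac18$.

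So $T\ge k$ in all cases, and $\sqrt{LD^2/\epsilon}=\mathcal O(T+1)$. This also bounds the product term when $N<16C_*^2$, the case that Instance 2 omits.

*Instance 4: the nonsmooth convex part alone.* Take $d=J=\lfloor M^2D^2/(32\epsilon'^2)\rfloor$, suppose $J\ge1$, and let $x^\flat=\mathbf 1$. We use the classical function [15]

$$f(m)=\max\{0,\max_j(1-m_j)\}.$$

If $f(m)>0$, let $F(m)=-e_j$ for the smallest maximizing $j$. Otherwise let $F(m)=0$. This is a zero-chain, and $\langle F(u),u-\mathbf 1\rangle=f(u)$ gives (19). The scaled subgradients differ by at most $2\epsilon'/\rho\le M$. So $M^2D^2/\epsilon^2=\mathcal O(T+1)$.

Together these bounds give $\Psi=\mathcal O(T+1)$. In Instances 1, 3 and 4, one of $g$ and $H$ is zero, so separate oracles provide no further information. These three instances give $S=\mathcal O(T+1)$ in that model. ∎

### 6.4 Proof of the lower bound for saddle point problems

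The backward shift in (16) is not available here, because the operator must now come from a single function $\Phi$. Its role is taken by Peano's classical example of unequal mixed partial derivatives,

$$\kappa(p,q)=\frac{pq(p^2-q^2)}{p^2+q^2},\qquad\kappa(0,0)=0.$$

This function is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. With subscripts denoting partial derivatives, a direct computation gives

$$q+\kappa_p(p,q)=\frac{2p^2q(p^2+3q^2)}{(p^2+q^2)^2},\qquad\kappa_p(p,p)=p. \tag{20}$$

**Lemma 11.** *There are absolute constants $C_1,C_2\ge1$ and a function $\pi(p,q,s,t)$ on $\mathbb R^4$ with Lipschitz gradient such that:*

a) *$\pi(q,p,t,s)=-\pi(p,q,s,t)$ and $\nabla\pi(0)=0$;*

b) *$\pi+\frac12C_2p^2$ is convex in $(p,s)$;*

c) *$\pi_s=\pi_p$ and $\pi_t=\pi_q$ whenever $s=t=0$;*

d) *if $p=q>0$ and $s=t>2p$, then $\pi_s=-p$ and $\pi_p=s+(1-6C_1)p$.*

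*Proof.* Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Put

$$\tau(p,q,s)=\big(q+\kappa_p(p,q)\big)\,s\,\chi(s/p)\quad\text{for }p\ne0,\qquad\tau(0,q,s)=0.$$

By (20), $\tau$ is the product of $2q(p^2+3q^2)/(p^2+q^2)^2$ and $p^2s\chi(s/p)$. For $p\neq0$, the derivatives of order $l\le2$ of these factors are $\mathcal O(|p|^{-1-l})$ and $\mathcal O(|p|^{3-l})$, respectively. So those of $\tau$ are $\mathcal O(|p|^{2-l})$, and $\tau$ has a Lipschitz gradient on all of $\mathbb R^3$. It vanishes for $|s|\ge|p|$. Let $C_0\ge1$ be a Lipschitz constant for both $\nabla\kappa$ and $\nabla\tau$.

Next, let

$$\psi(p,s)=\tfrac12(2p-s)_+^2+\tfrac12(-2p-s)_+^2-p|p|-2p^2.$$

Then $\psi_s(p,0)=\psi_p(p,0)=-2|p|$, and $\psi=-3p^2$ when $s>2p>0$. With $C_1=2C_0$, define

$$\pi=pt-qs+\kappa(p,q)+\tau(p,q,s)-\tau(q,p,t)+C_1\big(\psi(p,s)-\psi(q,t)\big).$$

Part a) is immediate, and d) follows from (20). At $s=t=0$ we have

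$$\pi_s=-q+(q+\kappa_p)+C_1\psi_s,\qquad\pi_p=\kappa_p+C_1\psi_p.$$

These are equal, and the other identity in c) follows from a).

For b), consider second derivatives in a direction $(\dot p,\dot s)$, with $q$ and $t$ fixed. Let $I$ be the indicator of $\{s<2|p|\}$. Almost everywhere:

- the second derivative of $\psi(p,s)$ is at least $\frac12I\dot s^2-10\dot p^2$, because $(\dot s\pm2\dot p)^2\ge\frac12\dot s^2-4\dot p^2$;
- that of $\tau(p,q,s)$ is at least $-C_0(\dot p^2+I\dot s^2)$;
- those of $\kappa(p,q)$ and $-\tau(q,p,t)$ are each at least $-C_0\dot p^2$.

The remaining terms are affine in $(p,s)$. So the total is at least $-23C_0\dot p^2$. Since $\nabla\pi$ is Lipschitz, mollification turns this into b) with $C_2=23C_0$. ∎

**Proof of Theorem 7.** We use the coordinates of Section 6.2 for both $x$ and $y$, and write $m=m(x)$ and $\tilde m=m(y)$. The parameters $J$ and $k$ are fixed at the end.

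*The coupling.* Define

$$\Xi(x,y)=\sum_{j=1}^{J-1}\pi\big(m_j-m_{j+1},\ \tilde m_j-\tilde m_{j+1},\ m_{j+1},\ \tilde m_{j+1}\big).$$

The $j$-th term has derivative $\pi_p$ with respect to $m_j$, and $\pi_s-\pi_p$ with respect to $m_{j+1}$. Similarly, its derivative with respect to $\tilde m_{j+1}$ is $\pi_t-\pi_q$. By Lemma 11 a) and c), $\nabla\Xi$ is non-advancing in the principal coordinates. By a) and b), the function

$$\Gamma_0:=\Xi+\tfrac12C_2\big(\|Bm\|^2-\|B\tilde m\|^2\big)$$

is convex-concave. Each coordinate occurs in at most two terms of $\Xi$, so $\nabla\Gamma_0$ has an absolute Lipschitz constant.

*The saddle point.* Let $0<\eta\le1/(24C_1)$ and $\beta=\eta/(4C_2)$. Define $x^*$ by

$$m_j=m_1(1-\eta)^{j-1},\qquad w_{j,i}=\frac{m_j}{\sqrt k}\,v_i,\qquad v_i=1-\eta\frac ik-\beta\frac ik\Big(1-\frac ik\Big).$$

Here $m_1>0$ is chosen so that $\|(x^*,x^*)\|=R$. Note that $v_i\in[\frac12,1]$, and that $v_0=1$ and $v_k=1-\eta$ agree with the endpoint conventions in (14).

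Let $\xi=C_2\nabla E(x^*)+\nabla_x\Xi(x^*,x^*)$. We claim that

$$\mu_i:=-\xi_i/x_i^*\quad\text{satisfies}\quad\eta/2\le\mu_i\le\mathcal O(1)\qquad\text{for }i=2,\dots,d. \tag{21}$$

At a coordinate $w_{j,i}$, the second difference of $v$ is $2\beta/k^2$. So the component of $\xi$ is $-2C_2\beta m_j/\sqrt k$, and the ratio in (21) equals $\eta/(2v_i)\in[\eta/2,\eta]$.

For the principal coordinates, put $\beta'=\beta(1-1/k)$. Lemma 11 d) applies to every term of $\Xi$. At $m_j$ with $1<j<J$, the component of $\xi$ is

$$C_2\big[(\eta+\beta')m_j-(\eta-\beta')m_{j-1}\big]-(2-6C_1\eta)\,\eta\,m_{j-1}\ \le\ 2C_2\beta m_j-\eta m_j=-\tfrac\eta2m_j.$$

At $m_J$ it is

$$-C_2(\eta-\beta')m_{J-1}-m_J+(6C_1-2)\,\eta\,m_{J-1}\ \le\ -\tfrac12m_J.$$

Since $m_{j-1}\le2m_j$, the corresponding ratios are also bounded above. This proves (21).

Put $\mu_1=\eta/2$ and

$$\varrho(x)=\tfrac12\sum_{i=1}^d\mu_ix_i^2-(\xi_1+\mu_1x_1^*)x_1,\qquad f_0=C_2\big(E-\tfrac12\|Bm\|^2\big)+\varrho.$$

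Define

$$\Phi_0(x,y):=f_0(x)-f_0(y)+\Gamma_0(x,y)=C_2\big(E(x)-E(y)\big)+\Xi(x,y)+\varrho(x)-\varrho(y).$$

The second expression and Lemma 9 show that the operator of $\Phi_0$ is a zero-chain. By construction $\nabla_x\Phi_0(x^*,x^*)=0$. Since $\Phi_0(y,x)=-\Phi_0(x,y)$, the saddle point is $(x^*,x^*)$.

The function $f_0$ is $(\eta/2)$-strongly convex. For some absolute constant $C_3$, the gradient of $f_0$ is $C_3k^2$-Lipschitz and the gradient of $\Gamma_0$ is $C_3$-Lipschitz.

*Scaling.* Choose

$$\lambda=\frac K{2C_3},\qquad\eta=\frac{2\mu}\lambda,\qquad k=\big\lfloor\sqrt{L/K}\big\rfloor,\qquad J=\lceil T/k\rceil+\lceil1/\eta\rceil+1.$$

The restriction on $\eta$ holds if the constant $C$ in the theorem is large enough. For $U\in\mathbb R^{n\times d}$ with orthonormal columns, let

$$f(x)=\lambda f_0(U^\top x)+\tfrac\mu2\|x-UU^\top x\|^2,\qquad\Gamma(x,y)=\lambda\Gamma_0(U^\top x,U^\top y).$$

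We have $\lambda C_3(k^2+1)\le L$ and $\lambda C_3\le K$. So $\Phi=f(x)-f(y)+\Gamma(x,y)$ belongs to $\mathcal S(\mu,L,K)$ and has the stated form. Its saddle point is $z^*=(Ux^*,Ux^*)$.

*The error.* Let $n\ge3d$. By Lemma 8, we can choose $U$ so that both blocks of $U^\top\hat z$ have length at most $T$. With $j_0=\lceil T/k\rceil$, they vanish from the coordinate $m_{j_0+1}$ on.

The squared norms of the groups $(m_j,w_{j,1},\dots,w_{j,k-1})$ of $x^*$, $j<J$, form a geometric progression with ratio $(1-\eta)^2$. The remaining entry $m_J^2$ is at most the next term of that progression. Therefore

$$\|\hat z-z^*\|^2\ge(1-\eta)^{2j_0}\big(1-(1-\eta)^{2\lceil1/\eta\rceil}\big)R^2\ge\tfrac34(1-\eta)^{2j_0}R^2.$$

Since $j_0\le T/k+1$ and $1-\eta\ge\max\{e^{-2\eta},\frac23\}$, we obtain

$$\|\hat z-z^*\|\ge\tfrac12Re^{-2\eta T/k}.$$

Finally $\eta/k\le8C_3\mu/\sqrt{LK}$, which completes the proof. ∎

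## 7 Concluding remarks

We have determined, up to absolute constants, the deterministic high-dimensional complexity of the classes $\mathcal C(L,M,\omega)$ when only the total operator is observed. One feature of the uniform optimality in [10] carries over to VIs: a single level method is optimal without any smoothness information. The other does not, since the costs of the parts no longer add. The same failure occurs for smooth strongly convex-concave problems.

Our results concern the Euclidean norm and count only oracle calls, not the work of the projections. The lower bounds are proved for deterministic methods, and Theorem 7 covers Lipschitz couplings with equal constants in the two blocks. We leave open randomized methods, saddle point problems with nonsmooth couplings, and blocks with different condition numbers.
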